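# The Critical Norm of a Cost Predictor: Optimistic Regret in Adversarial MDPs with Segment Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Adversarial Markov Decision Process (AMDP), a cost predictor that never exceeds the true cost permits regret bounds that depend on the prediction error, not on the number of episodes, and only logarithmically on the number of states and actions. Existing bounds of this kind require the cost of every step to be observed. We ask what such a predictor is worth when the learner sees only the total cost of each segment of $m$ steps.

Suppose that episodes have length $L$ and that the $q$-th powers of all prediction errors sum to at most $D$, where $1\le q\le2$. For fixed $m$, we show that the optimal regret is $\tilde\Theta(L^\theta D^{1-\theta})$ with $\theta=1/(2+q(m-1))$, provided that $q$ is at most a critical exponent $q_m$. Above $q_m$, the regret must grow as a power of the number of episodes, and we determine that power. The first critical exponents are $2$, $\sqrt2$ and $(1+\sqrt{17})/4$. The upper bounds hold with high probability. They come from a cost estimator that pools paths at a resolution determined by the size of the observed error. We also show that, for $q\le q_m$, the learner can adapt to an unknown $D$, but that for $m\ge2$ it cannot adapt to an unknown $q$.

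## 1 Introduction

An AMDP models a learner who repeatedly crosses the same environment while the costs change from one episode to the next. Often a forecast $M_t$ of the cost function $c_t$ is available before episode $t$. Moon and Hashemi [1] study this setting under bandit feedback, assuming that the predictor is *optimistic*, meaning $M_t\le c_t$. With $D=\sum_t\|c_t-M_t\|_1$, they give an expected regret bound of $\tilde O(L^{1/3}D^{2/3})$ and a high-probability bound with main term $\tilde O(L^{1/4}D^{3/4})$.

The number $T$ of episodes does not appear in these bounds, and the number $n$ of state-action pairs appears only in logarithms. We call a bound with the latter property *size-free*. Size-free bounds remain useful when the environment is too large to explore.

The estimator of [1] compares the cost of each step with its prediction, so it must know where an error occurred. A drone that reads its battery only at checkpoints lacks this information. It learns that a leg of the flight was more expensive than predicted, but not which part of the leg was responsible. Known methods for such aggregated observations pay a polynomial factor in $n$. This leads to our question: *does an optimistic predictor still give size-free regret when costs are observed only every $m$ steps, and in which norm must it be accurate?*

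Our contributions are as follows.

- We determine the optimal size-free regret for every segment length $m$ and every $\ell_q$ norm with $1\le q\le2$, up to a factor $O(m^2\log n)$. For the $\ell_1$ error it is $L^{1/(m+1)}D^{m/(m+1)}$. The two rates of [1] are therefore the optimal rates for a learner who receives feedback only every second and every third step.
- We identify a critical norm. A size-free bound independent of $T$ exists if and only if $q(q-1)(m-1)\le2-q$. For segments of two steps, a bound on the $\ell_{\sqrt2}$ norm of the errors suffices, whereas a bound on the usual squared error does not.
- We construct an estimator that pools paths sharing a common core. It needs no explicit exploration, and its bias and variance are both controlled by the prediction error.
- We give an anytime extension that does not know $D$, and we prove that no algorithm attains the optimal rates for two different norms at once when $m\ge2$.

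## 2 Background and Related Work

We use the loop-free model of [2, 1] with the sum feedback of [14].

**Definition 1.** An *AMDP with $m$-segment feedback* has a finite state space $\mathcal X$ with layers $\mathcal X_0,\dots,\mathcal X_L$, a finite action space $\mathcal A$, and a known transition function from each layer to the next. The first and last layers are singletons, and $L=Jm$. Segment $j\in\{1,\dots,J\}$ consists of layers $(j-1)m,\dots,jm-1$. Episode $t$ proceeds as follows.

- The environment, knowing the earlier episodes, chooses functions $0\le M_t\le c_t\le1$ on $\mathcal X\times\mathcal A$ and reveals $M_t$.
- The learner chooses and runs a policy. Its actions may depend on the earlier states and actions of the episode.
- The learner observes its trajectory and the total cost incurred in each segment.

The case $m=1$ is bandit feedback, and $m=L$ is aggregate feedback. Put $n=|\mathcal X||\mathcal A|$ and $\sigma_t=c_t-M_t\ge0$. The letter $e$ denotes a state-action pair, and norms are always taken over pairs. The environment has *$\ell_q$ budget $D$* if, surely,

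$$\sum_{t=1}^T\|\sigma_t\|_q^q\le D.$$

**Policy search in AMDPs.** A *path* of segment $j$ is a set of $m$ pairs, one from each of its layers, that some policy traverses with positive probability. Let $\mathcal Z_j$ be the set of these paths and let $\mathcal Z=\bigcup_j\mathcal Z_j$, so that $|\mathcal Z|\le n^m$. A function $f$ on pairs extends to paths by $f(z)=\sum_{e\in z}f(e)$.

Each policy induces a vector $\rho$, where $\rho(z)$ is the probability of traversing $z$. These vectors form a polytope $\Delta$, and each restricts to a probability distribution on every $\mathcal Z_j$. With inner products taken over paths, the regret is

$$\mathcal R_T=\max_{\rho^*\in\Delta}\sum_{t=1}^T\langle\rho_t-\rho^*,c_t\rangle .$$

Costs are additive, so a Markov policy attains the maximum and this is the usual regret. Our update is the relative entropy policy search (OREPS) of Zimin and Neu [2], applied to paths.

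**Optimistic online learning.** Rakhlin and Sridharan [3] and Wei and Luo [4] use predictors in linear and multi-armed bandits. Li, Tsuchiya and Yamanishi [5, 6] use them to obtain second-order and path-length bounds for MDPs with per-step feedback. These bandit bounds allow errors of either sign and are polynomial in the dimension.

For multi-armed bandits, nonnegative losses permit size-free bounds in terms of the squared $\ell_2$ norm [7, 8]. Gofer and Gilboa [9] extend this to losses with revealed lower bounds. The square-root rate for $m=1$ is thus essentially known, and our subject is $m\ge2$. Johnson et al. [10] study sparse costs in shortest path problems with full information.

**Aggregated feedback.** Cohen et al. [11] introduced aggregate feedback for AMDPs. With known transitions, the minimax regret is $\sqrt{nT}$ up to logarithms and powers of $L$ [12]; see also [13]. Linear bandit algorithms with predictors [3] also apply, again with a polynomial factor in $n$. None of these results guarantees sublinear regret when $n\ge T$, even if the predictor errs on a single pair per episode.

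Du et al. [14] analyze segment feedback for stochastic rewards. They find that, when sums are observed, the segment length has little effect on the optimal regret. In the size-free regime it determines the exponent.

## 3 Optimistic Learning with Segment Feedback

Fix $q\in[1,2]$ and define

$$r=1+q(m-1),\qquad \theta=\frac1{r+1},\qquad \beta=q(q-1)(m-1),\qquad \omega=(\beta+q-2)_+ .$$

The quantity $\beta+q-2$ increases with $q$. It equals $-2/(m+1)^2$ at $q=1+\frac1{m+1}$ and $(m-1)/m^2$ at $q=1+\frac1m$. Its unique zero in $[1,2]$ is the *critical exponent* $q_m$. Thus

$$1+\frac1{m+1}<q_m\le1+\frac1m,\qquad\text{and}\qquad \frac{\omega\theta}{q}=\Big(1-\theta-\frac1q\Big)_+, \tag{1}$$

where the identity follows from $\beta+q-2=(q-1)(r+1)-q$.

One could estimate the error of each path separately by importance weighting. The variance would be too large, because one mispredicted pair can lie on many paths. We therefore pool paths into groups that agree on a core and otherwise overlap little.

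Fix a segment $j$, a nonnegative vector $\rho$ on $\mathcal Z_j$ of total mass at most one, and a *resolution* $k\ge1$. For a family $F$ of paths and a set $S$ of pairs, let $F[S]=\{z\in F:S\subseteq z\}$, and write $F[e]=F[\{e\}]$. Start with $F=\mathcal Z_j$. While some pair has $\rho(F[e])>1/k$, do the following:

1. Choose a set $S$, possibly empty, that maximizes $k^{|S|}\rho(F[S])$.
2. Declare $F[S]$ a *$k$-cell* with *core* $S$, and remove it from $F$.

Let $F_k$ be the family left at the end. This procedure is a weighted variant of the density-restoring partitions of [15] and the spread approximations of [16]. Part (ii) below is the property that controls the variance.

**Lemma 1.** *For every pair $e$ the following hold.*

*(i) $\rho(F_k[e])\le1/k$, and $\rho(C[e])\le\rho(C)/k$ for every $k$-cell $C$ whose core does not contain $e$.*

*(ii) $\sum_C\rho(C[e])/\rho(C)\le k^{m-1}(1+\ln n)$, where the sum is over all $k$-cells.*

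A higher resolution gives less bias and more variance. Small errors produce little variance, so they can be resolved more finely than large ones. We accordingly cut the observed error into slices and give each slice its own resolution.

Let $\lambda>0$. If $q\le q_m$, set $\nu=0$ and read $\nu^\omega$ as $1$. Otherwise let $\nu>0$. For $u>0$, let $k(u)$ be the least element of $\{1,4,16,\dots\}$ such that

$$k(u)\ge\big(\lambda\max\{u,\nu\}^{q-1}\big)^{-q}.$$

Let $\phi_k(y)$ be the length of $\{u\in(0,y]:k(u)=k\}$. Each $\phi_k$ is nondecreasing and 1-Lipschitz, and $\sum_k\phi_k(y)=y$. The learning rate is

$$\eta=\lambda^r\nu^\omega/\kappa,\qquad \kappa=4^mm^3(1+\ln n). \tag{2}$$

Suppose that a path $Z$ is drawn from $\rho$ and the prediction error is $\sigma$. The learner obtains $Y=\sigma(Z)$ by subtracting the predicted cost of $Z$ from its observed cost. Our estimator is

$$\bar\sigma(z)=\sum_k\phi_k(Y)\sum_{k\text{-cells }C}\frac{\mathbb I\{z\in C,\ Z\in C\}}{\rho(C)},\qquad \hat\sigma(z)=\frac1\eta\ln\big(1+\eta\bar\sigma(z)\big). \tag{3}$$

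With probability $1-\rho(\mathcal Z_j)$ no path is drawn, and then $Y=0$ and $\bar\sigma=0$. This case is needed only in Section 5. The logarithm in (3) is a known device for obtaining high-probability bounds [17, 18].

**Lemma 2.** *Let $\sigma$ take values in $[0,1]$ on the pairs of the segment, and let $b=\lambda(m^{q-1}\|\sigma\|_q^q+\nu^q)$. Then:*

*(a) $\mathbb E\,\bar\sigma(z)\le\sigma(z)+2b$ for every $z\in\mathcal Z_j$;*

*(b) $\langle\rho,\bar\sigma\rangle\le Y$ and $\mathbb E[Y-\langle\rho,\bar\sigma\rangle]\le2b$;*

*(c) $\eta\,\mathbb E\langle\rho,\bar\sigma^2\rangle\le b$.*

**The role of optimism.** Pooling can hide a bad path among good ones. Part (a) says that it cannot hide a much better path among bad ones. Indeed, errors are nonnegative, so each path of a cell pays at least the error of the core. By Lemma 1(i), an average path of the cell pays little more.

Let $R(\rho)=\sum_{z\in\mathcal Z}\rho(z)\ln\rho(z)$. The resulting method is as follows.

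> **Algorithm 1: OREPS with pooled estimation**
>
> Input: $q,\lambda,\nu$. Set $\eta$ by (2) and $V_0=0$. In episode $t$:
>
> 1. Observe $M_t$ and compute $\rho_t=\arg\min_{\rho\in\Delta}\ \langle\rho,V_{t-1}+M_t\rangle+R(\rho)/\eta$.
> 2. Run a policy that induces $\rho_t$.
> 3. In each segment, form the cells of $\rho_t$ and compute $\hat\sigma_t$ by (3).
> 4. Set $V_t=V_{t-1}+M_t+\hat\sigma_t$.

Step 1 is a convex program in at most $n^m$ variables. We have not tried to optimize the computation.

## 4 Optimistic Regret Bounds

The optimal rate is

$$\Gamma=\begin{cases}L^\theta D^{1-\theta}, & 1\le q\le q_m,\\[2pt] L^{1-1/q}D^{1/q}\,T^{\,1-\theta-1/q}, & q_m<q\le2.\end{cases}$$

By (1), the exponent of $T$ in the second case is positive.

**Theorem 1 (Segment feedback – High probability).** *Let $D>0$, $\delta\in(0,1)$ and $\iota=\ln(3n/\delta)$. There are parameters $\lambda,\nu$ such that, against every environment with $\ell_q$ budget $D$, Algorithm 1 satisfies*

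$$\mathcal R_T\le150\,m^{q-1}\iota^{2\theta}\,\Gamma$$

*with probability at least $1-\delta$.*

The theorem allows stochastic transitions and adaptive environments. Note that $2\theta\le1$. When $q\le q_m$, we have $m^{q-1}\le m^{1/m}<3/2$, and neither the parameters nor the bound involve $T$.

Taking $M_t=0$ gives a consequence for learning without predictors. If at most $s$ pairs have nonzero cost in each episode, the regret under aggregate feedback is $\tilde O((sT)^{L/(L+1)})$. For fixed $s$ and $L$, this is sublinear even when $n$ is an arbitrarily large power of $T$, where the bounds of [11, 12, 13] are vacuous.

**Theorem 2 (Segment feedback – Lower bound).** *Let $L\le D\le LT$. There are an AMDP with deterministic transitions and $n\le3\cdot4^mLT^2$, and a fixed sequence of predictors, with the following property. For every learner, some fixed cost sequence with $\ell_q$ budget $D$ forces*

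$$\mathbb E\,\mathcal R_T\ge\frac{\Gamma}{512\,m}.$$

The two theorems give the following rates.

| Segment length | Regret for $q=1$ | Critical exponent | Regret for $q=2$ |
|---|---|---|---|
| $1$ | $L^{1/2}D^{1/2}$ | $2$ | $\sqrt{LD}$ |
| $2$ | $L^{1/3}D^{2/3}$ | $\sqrt2$ | $\sqrt{LD}\,T^{1/4}$ |
| $3$ | $L^{1/4}D^{3/4}$ | $(1+\sqrt{17})/4$ | $\sqrt{LD}\,T^{1/3}$ |
| $m\ge2$ | $L^{\frac1{m+1}}D^{\frac m{m+1}}$ | $\frac{m-2+\sqrt{m^2+4m-4}}{2(m-1)}$ | $\sqrt{LD}\,T^{\frac12-\frac1{2m}}$ |

At $q=q_m$ we have $1-\theta=1/q$. The optimal regret is then proportional to $D^{1/q}$, the $\ell_{q_m}$ norm of the whole array of errors.

**Proof highlights.** For Theorem 1, Lemma 2 bounds the bias and the variance term of each episode by a multiple of $b$. The entropy contributes $L\ln n/\eta$. When $q\le q_m$, the regret is therefore of order $\kappa L\iota/\lambda^r+\lambda D$, and we optimize $\lambda$.

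For Theorem 2, the first step of a segment carries noise of constant size. The other $m-1$ steps form a combination lock with $k$ choices per step. The first wrong choice costs about $1/N$, wherever it occurs, so the segment total does not reveal its position. This requires only $(m-1)(k-1)$ errors of size about $1/N$, so an $\ell_q$ budget of $m$ per episode pays for $k\approx N^q$. Opening the lock then takes about $k^{m-1}N^2=N^{1/\theta}$ episodes, which gives regret $T^{1-\theta}$.

Scaling all costs by $\nu$ multiplies the regret by $\nu$ and the budget by $\nu^q$. At a fixed budget, the adversary gains from smaller errors over more episodes exactly when $1-\theta>1/q$. This is the source of the critical exponent. Masking a signal by shared noise is familiar from combinatorial bandits [20], and the change of measure follows [19].

## 5 Extension

### 5.1 Anytime Optimistic Regret Bounds

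Theorem 1 tunes $\lambda$ using $D$. A doubling trick does not apply directly, because the learner observes neither $\|\sigma_t\|_q$ nor the bias caused by pooling. Instead we run all learning rates together and retire each one when the observable part of its cost becomes too large. The weighted entropy below comes from multi-scale online learning [21]; see [22] for the general problem of combining bandit algorithms.

Let $q\le q_m$ and $\mathrm{kl}(a,a')=a\ln(a/a')-a+a'$. For $i=0,1,2,\dots$, put

$$\eta_i=2^{-i},\qquad\lambda_i=(\kappa\eta_i)^{1/r},\qquad\iota_i=\ln(2^{i+3}n/\delta),\qquad B_i=L\iota_i/\eta_i .$$

> **Algorithm 2: Anytime OREPS with pooled estimation**
>
> Initially every index $i$ is active and $V_{0,i}=0$. In episode $t$:
>
> 1. Let $\mathcal W_t$ be the set of $w=(\alpha_i\rho_i)_{i\ge0}$, where $\rho_i\in\Delta$ and $\alpha$ is a distribution on the active indices. Choose $w_t=(\alpha_{t,i}\rho_{t,i})_i\in\mathcal W_t$ to minimize
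> $$\sum_i\Big(\langle w_i,V_{t-1,i}+M_t\rangle+\frac1{\eta_i}\sum_z\mathrm{kl}\big(w_i(z),4^{-i}n^{-m}\big)\Big).$$
> 2. Draw $I_t\sim\alpha_t$ and run $\rho_{t,I_t}$. Thus $\rho_t=\sum_iw_{t,i}$.
> 3. For $i=I_t$, compute $\bar\sigma_{t,i}$ and $\hat\sigma_{t,i}$ by (3), using $w_{t,i}$, $\lambda_i$ and $\eta_i$. Set both to zero for all other $i$. Let $V_{t,i}=V_{t-1,i}+M_t+\hat\sigma_{t,i}$.
> 4. Let $Y_t$ be the total observed error. Charge the index $i=I_t$ the amount
> $$G_t=Y_t-\big\langle w_{t,i},\bar\sigma_{t,i}/(1+\eta_i\bar\sigma_{t,i})\big\rangle.$$
> Retire $i$ if its total charge exceeds $2B_i$.

**Theorem 3 (Anytime – High probability).** *Let $q\le q_m$ and $D_T=\sum_{t\le T}\|\sigma_t\|_q^q$. With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $T$,*

$$\mathcal R_T=O\Big(m\,L^\theta D_T^{1-\theta}\ln^{2\theta}\frac{3n(1+D_T)}\delta+L\ln\frac{3n}\delta\Big).$$

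*The implied constant is absolute.*

### 5.2 Limits of Adaptation

Algorithm 2 still takes $q$ as an input, and this is necessary. For fixed $L$ and $D=LT$, the optimal rate is $T^{1-\theta}$. The next result shows that two of these rates cannot be attained together.

**Theorem 4 (Unknown norm).** *Let $L=m\ge2$ and $1\le q<q'\le2$, with corresponding exponents $\theta>\theta'$. There are $c,\varepsilon>0$ such that, for every $T$, some AMDP of size polynomial in $T$ has the following property. Every learner has expected regret at least $cT^{1-\theta+\varepsilon}$ against some environment with $\ell_q$ budget $LT$, or at least $cT^{1-\theta'+\varepsilon}$ against some environment with $\ell_{q'}$ budget $LT$.*

Optimism and known transitions are also necessary for size-free bounds, for familiar reasons (compare [8, 10]). Take $L=1$ and $2T$ actions, all predicted to cost one. If one hidden action is free and the rest cost one, then $\sum_t\|\sigma_t\|_q^q=T$ and the expected regret is at least $T/2$. With unknown transitions, let the hidden action lead to a free state and the others to a state of cost one. The regret is then linear even with perfect cost predictions.

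## 6 Conclusion

An optimistic predictor gives size-free regret even when the learner cannot observe where its errors occur. The segment length determines both the regret exponent and the weakest $\ell_q$ norm in which accuracy gives regret independent of $T$.

Our bounds match up to a factor $O(m^2\log n)$ for $L\le D\le LT$, in the worst case over sizes of the AMDP. For small $n$, size-dependent bounds can be better. It remains open to determine the exact dependence on $m$, and to attain these rates in time polynomial in both $n$ and $m$.

## A Proofs

We write $\mathbb E_{t-1}$ for expectation given the earlier episodes, $c_t$ and $M_t$. For nonnegative vectors, $\mathrm{KL}(\rho,\rho')=\sum_z\mathrm{kl}(\rho(z),\rho'(z))$. We use Ville's inequality in the following form: if $\mathbb E_{t-1}\exp(X_t)\le1$ for all $t$, then with probability at least $1-\delta$ we have $\sum_{t\le T}X_t\le\ln(1/\delta)$ for all $T$.

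### A.1 Proof of Lemma 1

In each iteration the maximum is positive. Hence the cell has positive mass, its core has at most $m$ elements, and the procedure terminates. The first claim of (i) is the stopping rule. The second follows by comparing the maximizer $S$ with $S\cup\{e\}$.

For (ii), at most $n^{m-1}$ paths contain $e$, and the cells are disjoint. The sum is therefore at most $n^{m-1}$, which settles the case $k>n$.

Suppose that $k\le n$. Let $C_1,C_2,\dots$ be the cells in order of removal, and let $a_i$ be the value of $\rho(F[e])$ after $i-1$ removals. Then $\rho(C_i[e])=a_i-a_{i+1}$. Comparing the core of $C_i$ with all singletons gives

$$k^m\rho(C_i)\ge k\max_{e'}\rho(F[e'])\ge k\max\{a_i,1/k\},$$

where $F$ is the family just before $C_i$ is removed. Consequently,

$$\sum_i\frac{\rho(C_i[e])}{\rho(C_i)}\le k^{m-1}\sum_i\frac{a_i-a_{i+1}}{\max\{a_i,1/k\}}\le k^{m-1}\int_0^1\frac{da}{\max\{a,1/k\}}=k^{m-1}(1+\ln k).\qquad\blacksquare$$

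### A.2 Proof of Lemma 2

The case $\sigma=0$ is trivial. Otherwise put $s=m^{1-1/q}\|\sigma\|_q>0$. Hölder's inequality gives $\sigma(z)\le s$ for every path. Since $k(u)$ is nonincreasing, $\phi_k(Y)=0$ whenever $k<k(s)$. Resolutions are powers of four and $q\le2$, so

$$\sum_{k\ge k(s)}sk^{-1/q}\le2s\,k(s)^{-1/q}\le2\lambda s\max\{s,\nu\}^{q-1}\le2b. \tag{4}$$

Moreover, if $0\le\pi_e\le1/k$ and $\sum_e\pi_e\le m$, then Hölder's inequality gives

$$\sum_e\pi_e\sigma(e)\le\Big(\sum_e\pi_e\sigma(e)^q\Big)^{1/q}\Big(\sum_e\pi_e\Big)^{1-1/q}\le sk^{-1/q}. \tag{5}$$

**Part (a).** Suppose that $z$ lies in a $k$-cell $C$ with core $S$. Resolution $k$ contributes $\mathbb E[\phi_k(Y)\mid Z\in C]$ to $\mathbb E\,\bar\sigma(z)$. If $Z\in C$, then $Y\le\sigma(z)+\sigma(Z\setminus S)$, because $S\subseteq z$ and $\sigma\ge0$. As $\phi_k$ is nondecreasing and 1-Lipschitz, the contribution is at most

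$$\phi_k(\sigma(z))+\sum_{e\notin S}\frac{\rho(C[e])}{\rho(C)}\sigma(e)\le\phi_k(\sigma(z))+sk^{-1/q},$$

by Lemma 1(i) and (5). If $z\in F_k$, the contribution is zero. Summing over $k\ge k(s)$ and using (4) proves (a).

**Part (b).** By (3), $Y-\langle\rho,\bar\sigma\rangle=\sum_k\phi_k(Y)\mathbb I\{Z\in F_k\}\ge0$. Since $\phi_k(Y)\le Y$, the expectation is at most

$$\sum_{k\ge k(s)}\sum_e\rho(F_k[e])\sigma(e)\le2b,$$

again by Lemma 1(i), (5) and (4).

**Part (c).** The Cauchy–Schwarz inequality with weights $\phi_k(Y)$, which sum to $Y$, gives

$$\langle\rho,\bar\sigma^2\rangle\le\sum_kY\phi_k(Y)\sum_{k\text{-cells }C}\frac{\mathbb I\{Z\in C\}}{\rho(C)}.$$

Put $y_e=m\sigma(e)$. Some $e\in Z$ has $Y\le y_e$, so $Y\phi_k(Y)\le\sum_{e\in Z}y_e\phi_k(y_e)$. There are no 1-cells. If $k(u)>1$, then $k(u)<4(\lambda\max\{u,\nu\}^{q-1})^{-q}$. Lemma 1(ii) therefore yields

$$\begin{aligned}\mathbb E\langle\rho,\bar\sigma^2\rangle&\le(1+\ln n)\sum_ey_e\sum_{k>1}\phi_k(y_e)k^{m-1}\\&\le(1+\ln n)4^{m-1}\lambda^{1-r}\sum_ey_e\int_0^{y_e}\max\{u,\nu\}^{-\beta}\,du .\end{aligned}$$

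We claim that the summand for $e$ is at most $m^2(m+1)\nu^{-\omega}\sigma(e)^q$.

- Suppose that $q\le q_m$. Then $\nu=0$ and $\beta\le2-q_m\le2-q$, so $1-\beta>1/(m+1)$ by (1). The summand equals $y_e^{2-\beta}/(1-\beta)$, and the claim follows from $\sigma(e)\le1$.
- Suppose that $q>q_m$. Then $\beta=\omega+2-q$, so $\max\{u,\nu\}^{-\beta}\le\nu^{-\omega}u^{q-2}$. The summand is at most $\nu^{-\omega}y_e^q/(q-1)$, and $q-1>1/(m+1)$ by (1).

Thus $\mathbb E\langle\rho,\bar\sigma^2\rangle\le\kappa\lambda^{1-r}\nu^{-\omega}\|\sigma\|_q^q$. Multiplying by $\eta$ and using (2) proves (c). $\blacksquare$

### A.3 Proof of Theorem 1

**One segment.** In the setting of Lemma 2, let $H=\langle\rho,\bar\sigma/(1+\eta\bar\sigma)\rangle$. Minimizing each coordinate separately shows that

$$\langle\rho',\hat\sigma\rangle+\frac{\mathrm{KL}(\rho',\rho)}\eta\ge\Big\langle\rho,\frac{1-\exp(-\eta\hat\sigma)}\eta\Big\rangle=H\qquad\text{for all }\rho'\ge0. \tag{6}$$

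For $x\ge0$ we have $x-\eta x^2\le x/(1+\eta x)\le x$. Parts (b) and (c) of Lemma 2 therefore give

$$0\le H\le Y,\qquad\mathbb E[Y-H]\le3b. \tag{7}$$

Also $H^2\le\langle\rho,\bar\sigma^2\rangle$, so $\eta\,\mathbb EH^2\le b$. Using $\mathbb EY=\langle\rho,\sigma\rangle$ and $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, we obtain

$$\mathbb E\exp(-\eta H)\le\exp\big(-\eta\langle\rho,\sigma\rangle+4\eta b\big). \tag{8}$$

Finally, part (a) gives

$$\mathbb E\exp(\eta\hat\sigma(z))=1+\eta\,\mathbb E\,\bar\sigma(z)\le\exp\big(\eta\sigma(z)+2\eta b\big). \tag{9}$$

Write $H_{t,j}$ and $b_{t,j}$ for these quantities in segment $j$ of episode $t$. Let $H_t=\sum_jH_{t,j}$ and $b_t=\sum_jb_{t,j}$.

**The update.** Let $\Phi_t=\min_{\rho\in\Delta}\{\langle\rho,V_t\rangle+R(\rho)/\eta\}$. Every path is reachable, so the entropy-regularized minimizer $\rho_t$ has positive coordinates. First-order optimality gives, for all $\rho\in\Delta$,

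$$\langle\rho,V_{t-1}+M_t\rangle+\frac{R(\rho)}\eta\ge\langle\rho_t,V_{t-1}+M_t\rangle+\frac{R(\rho_t)}\eta+\frac{\mathrm{KL}(\rho,\rho_t)}\eta. \tag{10}$$

Add $\langle\rho,\hat\sigma_t\rangle$ to both sides, apply (6) in each segment, and minimize over $\rho$. This yields $\Phi_t\ge\Phi_{t-1}+\langle\rho_t,M_t\rangle+H_t$. Since $-L\ln n\le R\le0$ on $\Delta$, every $\rho^*\in\Delta$ satisfies

$$\sum_t\langle\rho_t-\rho^*,c_t\rangle\le\frac{L\ln n}\eta+\sum_t\big(\langle\rho_t,\sigma_t\rangle-H_t\big)+\sum_t\langle\rho^*,\hat\sigma_t-\sigma_t\rangle. \tag{11}$$

**Concentration.** Apply Ville's inequality to (8) for each segment and to (9) for each path, each time with failure probability $\delta/(2n^m)$. Note that $\ln(2n^m/\delta)\le m\iota$ and that $\rho^*$ has mass one on each segment. With probability at least $1-\delta$, simultaneously for all $\rho^*$, the two sums on the right of (11) are at most $4\sum_tb_t+L\iota/\eta$ and $2\sum_tb_t+L\iota/\eta$. Hence

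$$\mathcal R_T\le\frac{3L\iota}\eta+6\lambda\big(m^{q-1}D+JT\nu^q\big).$$

**Tuning.** If $q>q_m$, set $\nu=(D/(LT))^{1/q}$. In both cases $JT\nu^q\le D$. Choose

$$\lambda=\Big(\frac{\kappa L\iota}{\nu^\omega D}\Big)^\theta .$$

Then $L\iota/\eta=\lambda D$, so $\mathcal R_T\le15m^{q-1}\lambda D$. By (1), $\lambda D=(\kappa\iota)^\theta\Gamma$. Finally, $1+\ln n\le\iota$ and $(4^mm^3)^\theta\le(4^mm^3)^{1/(m+1)}\le10$. $\blacksquare$

### A.4 Proof of Theorem 2

**One segment.** Fix an integer $N\ge2$. Let $k=\lceil N^q\rceil$, $\mathcal A=\{1,\dots,k\}$ and $K=k^{m-1}$. The first layer has a single state, the root.

Action 1 at the root is the *entrance*. It leads to a tree whose states are the words over $\mathcal A$ of length at most $m-2$. Each action appends a letter, and the last action leaves the segment. Paths through the entrance thus correspond to the $K$ words of length $m-1$. If $m=1$, the entrance itself is the only such path. The predictor is zero on the entrance and in the tree.

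Every other action at the root leads along a separate chain, the *bypass*. These root actions cost $\mu-1/(8N)$, where $\mu=(2N-1)/(4N)$, and the rest of the chain is free. All bypass costs are predicted exactly.

Independently in each episode, draw $U$ uniformly from $\{0,\dots,2N-1\}$. Then draw $\zeta\in\{0,1\}$ with

$$\Pr(\zeta=1\mid U=i)=g_i,\qquad g_i=\min\{i,2N-i\}/N\quad(0\le i\le2N).$$

We have $\mathbb E\zeta=1/2$ and $U-\zeta\ge0$. Moreover, $\Pr(U-\zeta=i)=(1-g_i+g_{i+1})/(2N)$. This equals $(1+1/N)/(2N)$ for $i<N$ and $(1-1/N)/(2N)$ for $N\le i<2N$. The relative entropy of the law of $U$ with respect to that of $U-\zeta$ is therefore

$$-\tfrac12\ln(1-N^{-2})\le N^{-2}. \tag{12}$$

We define $K+1$ environments. All errors not listed are zero.

- In environment $0$, the entrance has error $U/(2N)$.
- In environment $v\in\mathcal A^{m-1}$, the entrance has error $(U-\zeta)/(2N)$. A tree pair $(x,a)$ has error $\zeta/(2N)$ if $x$ is a prefix of $v$ and $xa$ is not.

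Every word other than $v$ departs from $v$ exactly once. Its path thus costs $U/(2N)$ in environment $v$, exactly as in environment $0$, and has mean cost $\mu$. The path $v$ has mean cost $\mu-1/(4N)$ in environment $v$. In every environment,

$$\|\sigma_t\|_q^q\le1+(m-1)(k-1)(2N)^{-q}\le m. \tag{13}$$

Let $E_0$ and $E_v$ be the learner's expected excess costs over the policy of least mean cost in the respective environments. Let $\bar E=K^{-1}\sum_vE_v$.

**Lemma 3.** *Over $T$ episodes, every learner satisfies*

$$E_0\ge\frac{\min\{T,KN^2\}}{64N}\qquad\text{or}\qquad\bar E\ge\frac T{16N}.$$

**Proof.** Let $\tau_v$ count the episodes that use path $v$, and let $\tau=\sum_v\tau_v$. Then $E_0=\mathbb E_0\tau/(8N)$. If the first inequality fails, then $\mathbb E_0\tau\le\min\{T,KN^2\}/8$.

Let $P_0$ and $P_v$ be the laws of the observed history. The chain rule and (12) give $\mathrm{KL}(P_0,P_v)\le\mathbb E_0\tau_v/N^2$. By Pinsker's and Jensen's inequalities,

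$$\frac1K\sum_v\mathrm{TV}(P_0,P_v)\le\sqrt{\frac{\mathbb E_0\tau}{2KN^2}}\le\frac14 .$$

Hence $K^{-1}\sum_v\mathbb E_v\tau\le T/8+T/4\le T/2$. In environment $v$, each of the $T-\tau$ bypass episodes has excess cost $1/(8N)$. This gives the second inequality. $\blacksquare$

**All segments.** For an integer $1\le T'\le T$, let $N=\max\{2,\lceil(T')^\theta\rceil\}\le2(T')^\theta$. Then $KN^2\ge N^{1/\theta}\ge T'$. Choose environment $0$ with probability $1/2$, and otherwise choose $v$ uniformly. By Lemma 3, the expected excess cost over $T'$ episodes is at least $T'/(128N)\ge(T')^{1-\theta}/256$.

Place $J$ copies of the segment in series, with independent environments and independent noise. Every episode passes through every root. Once the costs of the other copies are fixed, the learner acts as a learner for a single copy, so the bound applies to each copy. Set all costs and predictions to zero after episode $T'$. Comparing with the policy of least mean cost in every copy gives

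$$\mathbb E\,\mathcal R_T\ge\frac{L(T')^{1-\theta}}{256\,m}.$$

By (13), the $\ell_q$ budget is at most $LT'$.

If $q\le q_m$, take $T'=\lfloor D/L\rfloor\ge D/(2L)$. This gives regret at least $\Gamma/(512m)$.

If $q>q_m$, take $T'=T$ and multiply all costs and predictions by $\nu=(D/(LT))^{1/q}\le1$. The budget becomes at most $D$, and the regret is at least $\nu LT^{1-\theta}/(256m)=\Gamma/(256m)$.

Averaging yields a fixed cost sequence. Finally, $k\le N^2$ and $m\theta\le1$, so $n\le3Lk^m\le3\cdot4^mL(T')^2$. $\blacksquare$

### A.5 Proof of Theorem 3

**The minimizer.** Up to summable constants, term $i$ of the objective in Algorithm 2 equals

$$\alpha_if_i(\rho_i)+\frac J{\eta_i}\mathrm{kl}(\alpha_i,4^{-i}),\qquad f_i(\rho)=\langle\rho,V_{t-1,i}+M_t\rangle+\frac{R(\rho)+L\ln n}{\eta_i}\ge0 .$$

Let $\rho_{t,i}$ minimize $f_i$, with value $\varphi_i$. For active $i$, put $\alpha_{t,i}=4^{-i}\exp(\eta_i(\xi-\varphi_i)/J)$. Only finitely many indices have been retired, and $\alpha_{t,i}\le4^{-i}\exp|\xi|$. The sum of these weights is thus finite and continuous in $\xi$, and it increases from $0$ to $\infty$. Choose $\xi$ so that it equals one.

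For active $i$ we have the identities

$$\alpha_i\varphi_i+\frac J{\eta_i}\mathrm{kl}(\alpha_i,4^{-i})=\xi\alpha_i+\frac J{\eta_i}\big(\mathrm{kl}(\alpha_i,\alpha_{t,i})+4^{-i}-\alpha_{t,i}\big),$$

$$\mathrm{KL}(w_i,w_{t,i})=\alpha_i\mathrm{KL}(\rho_i,\rho_{t,i})+J\,\mathrm{kl}(\alpha_i,\alpha_{t,i}).$$

Together with (10) for each $f_i$, they show that the objective at any $w\in\mathcal W_t$ exceeds its value at $w_t$ by at least $\sum_i\mathrm{KL}(w_i,w_{t,i})/\eta_i$.

**The regret decomposition.** Let $\Phi_t$ be the infimum over $\mathcal W_t$ of the objective with $V_{t,i}$ in place of $V_{t-1,i}+M_t$, where $\mathcal W_0=\mathcal W_1$. Then $\Phi_0\ge0$. The preceding inequality, (6) and $\mathcal W_t\subseteq\mathcal W_{t-1}$ give

$$\Phi_t\ge\Phi_{t-1}+\langle\rho_t,M_t\rangle+Y_t-G_t .$$

Suppose that $i$ is active in episode $T$. Placing all the mass on $(i,\rho^*)$ gives

$$\Phi_T\le\langle\rho^*,V_{T,i}\rangle+\frac{L\ln n+Ji\ln4}{\eta_i}+\sum_{i'\ge0}2^{-i'}\le\langle\rho^*,V_{T,i}\rangle+3B_i .$$

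Therefore

$$\sum_t\langle\rho_t-\rho^*,c_t\rangle\le3B_i+\sum_tG_t+\sum_t\big(\langle\rho_t,\sigma_t\rangle-Y_t\big)+\sum_t\langle\rho^*,\hat\sigma_{t,i}-\sigma_t\rangle. \tag{14}$$

**Concentration.** Lemma 2 applies to each segment of $w_{t,i}$, with no path drawn when $I_t\ne i$. Recall that $m^{q-1}<3/2$. For each $i$, each of the following bounds holds for all $T$ and $\rho^*$, except with probability $2^{-i-3}\delta$:

$$\sum_t\langle\rho^*,\hat\sigma_{t,i}-\sigma_t\rangle\le3\lambda_iD_T+B_i, \tag{15}$$

$$\sum_t\big(\langle\rho_t,\sigma_t\rangle-Y_t\big)\le\lambda_iD_T+B_i, \tag{16}$$

$$\sum_tG_t\,\mathbb I\{I_t\ge i\}\le18r\lambda_iD_T+B_i. \tag{17}$$

All three follow from Ville's inequality.

- For (15), use (9) and a union bound over paths.
- For (16), apply $\exp(-x)\le1-x+x^2/2$ to $x=\eta_iY_t/L$. Then use $Y_t^2\le L\|\sigma_t\|_q^q$ and $\eta_i\le\lambda_i$.
- For (17), inequality (7) gives $G_t\in[0,L]$ and $\mathbb E_{t-1}[G_t\mathbb I\{I_t=i\}]\le\frac92\lambda_i\|\sigma_t\|_q^q$. Also $\sum_{i'\ge i}\lambda_{i'}\le2r\lambda_i$. Apply $\exp(x)\le1+2x$, valid on $[0,1]$, to $x=G_t\mathbb I\{I_t\ge i\}/L$.

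The total failure probability is less than $\delta$. Assume from now on that all these bounds hold.

**Choosing the index.** Fix $T$, and let $i$ be the least index with $18r\lambda_iD_T\le B_i$. By (17), the indices $i'\ge i$ have together been charged at most $2B_i$. In particular, $i$ is still active.

Each $i'<i$ is charged at most $2B_{i'}+L\le3B_{i'}$, and $\sum_{i'<i}B_{i'}\le B_i$. Thus $\sum_tG_t\le5B_i$. Substituting this, (15) and (16) into (14) gives $\mathcal R_T\le12B_i$.

If $i=0$, this is $O(L\ln(3n/\delta))$. Otherwise $B_i\le4B_{i-1}$, and minimality gives

$$B_{i-1}<18r\lambda_{i-1}D_T=18rD_T\Big(\frac{\kappa L\iota_{i-1}}{B_{i-1}}\Big)^{1/r}.$$

Rearranging, $B_{i-1}\le(18rD_T)^{1-\theta}(\kappa L\iota_{i-1})^\theta$. The same inequality shows that $2^{i-1}\le18r\kappa^{1/r}D_T$. Since $m\le r\le2m\le2n$, it follows that $\iota_{i-1}=O(\ln(3n(1+D_T)/\delta))$. Finally, $\kappa^\theta\le10(1+\ln n)^\theta$, which completes the proof. $\blacksquare$

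### A.6 Proof of Theorem 4

Let $r'=1+q'(m-1)$. Since $\theta'r'=1-\theta'>1-\theta$, we can fix $a\in(0,\theta')$ with $ar'>1-\theta$. Use the single segment of Appendix A.4, with $q'$ in place of $q$ and with $N=\lceil T^a\rceil+1$. Its size is polynomial in $T$.

Environment $0$ has $\ell_q$ budget $T$. Every environment $v$ has $\ell_{q'}$ budget $LT$, by (13). Moreover, $KN\ge T^{ar'}$ and $T/N\ge T^{1-a}/3$. Lemma 3 therefore gives

$$E_0\ge\frac{T^{\min\{1-a,\ ar'\}}}{192}\qquad\text{or}\qquad\bar E\ge\frac{T^{1-a}}{48}.$$

The first exponent exceeds $1-\theta$, and the second exceeds $1-\theta'$. Expected regret is at least expected excess cost, so the theorem follows. $\blacksquare$
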